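# How Far the Probability of Error Controls Other Attacks on Information-Hiding Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract**

One way to certify a randomized protocol $C$ is to compare it with a reference protocol $D$, and to show that under every prior the adversary's probability of error (Bayes risk) is at least as large for $C$ as for $D$. We determine the exponent of the guarantee that this gives against other attacks. For finite channels with $n$ secrets and nonnegative gain functions, let $\Gamma_k(n)$ be the largest factor by which the optimal gain from one run of $C$ can then exceed the optimal gain from $k$ independent runs of $D$. We prove that $\Gamma_1(n)=n^{1/2+o(1)}$ and that, for $k=n^{\kappa+o(1)}\ge2$,

$$\Gamma_k(n)=n^{\gamma(\kappa)+o(1)},\qquad \gamma(\kappa)=\sup_{J=2,3,\dots}\frac{J-1-J\kappa}{J^2-J+1}.$$

We also show that no collection of gain functions, fixed in advance and having at most $\exp(n^{O(1)})$ actions in total, certifies a smaller exponent than the Bayes risk alone. Finally, we show that for $k\ge2$ the Crowds protocol attains the worst-case exponent.

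## 1 Introduction

An information-hiding protocol can be modelled as a channel from secrets to observables. The most basic measure of its security is the probability that an optimal adversary guesses the secret wrongly. Since the designer seldom knows the distribution of the secret, Chatzikokolakis, Palamidessi and Panangaden [5] studied this *Bayes risk* as a function of the prior. They showed that concave upper bounds on it can be verified at finitely many corner points. In particular, a finite check can establish that a protocol $C$ is at least as safe as a protocol $D$ under every prior.

An adversary, however, may want only part of the secret, or an approximation of it, or a short list of suspects. Such goals are described by gain functions [1], and it is known that a comparison of Bayes risks does not always carry over to them [1, 11]. This leaves three questions. How much better can an attack on $C$ be than the same attack on $D$? How many runs of $D$ make up the difference? And would some other measure, or a large collection of measures, give a better certificate?

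We answer these questions, up to factors $n^{o(1)}$, for finite channels and nonnegative gain functions. Here $n$ is the number of secrets, and repeated runs are independent given the same secret.

### 1.1 Contribution

Suppose that the Bayes risk of $C$ is at least that of $D$ under every prior.

1. We show that the gain from $C$ is at most $n^{1/2}$ times the gain from one run of $D$, and at most $n^{1/3}$ times the gain from two runs. Both exponents are optimal, and no fixed number of further runs improves on $1/3$.

2. We determine the optimal exponent $\gamma(\kappa)$ for $n^{\kappa+o(1)}\ge2$ runs. Its graph has infinitely many linear pieces, with vertices
$$(0,\tfrac13),\quad(\tfrac15,\tfrac15),\quad(\tfrac5{11},\tfrac1{11}),\quad(\tfrac{11}{19},\tfrac1{19}),\quad\dots$$
and $\gamma(\kappa)\sim(1-\kappa)^2/4$ as $\kappa\uparrow1$. Comparing only priors supported on two secrets gives the much larger exponent $1-\kappa$, for $\kappa<1$.

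3. We prove that no fixed collection of gain functions with at most $\exp(n^{O(1)})$ actions in total gives a smaller exponent, even if each of them is compared under every prior. In this sense the function studied in [5] is an optimal certificate.

4. We show that for two or more runs the worst-case exponent is attained by Crowds, when each member of the crowd is a gateway for several users.

### 1.2 Related work

By Blackwell's theorem [3], $C$ is no better than $D$ for every prior and gain function exactly when $C$ is a post-processing of $D$. See [11, 12] for this theorem in information flow. The Bayes risk alone characterizes post-processing when there are two secrets [3] or when the channels are deterministic (see [1]). Our result is a quantitative version for arbitrary finite channels (Proposition 2.3).

The Bayes risk underlies min-entropy leakage [16]. The "miracle" theorem of [1] bounds the leakage for every gain function by the min-capacity. For our problem this gives a worst-case factor of $n$, and we know of no better general bound in the literature. Priors on two secrets are central in [4]. The large-sample comparisons of [13, 8] address a different regime, in which both channels are fixed and both are repeated.

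The exponent $1/2$ has a counterpart in the sketching of set functions [2], where sampling and families of sets with small intersections also appear. We use several known tools: the representation of the Euclidean norm by Fréchet variables [7], the comparison of random maxima with sums of largest coordinates (cf. [9]), Hellinger bounds for maximum likelihood [10], and the empirical method [15]. Our reference channel is the unary encoding of local differential privacy (cf. [6]).

### 1.3 Plan of the paper

Section 2 fixes the notation. Section 3 derives the consequences of a comparison of Bayes risks that we need. Section 4 states the main theorem and proves the upper bounds. Section 5 proves the lower bounds, and Section 6 treats Crowds.

## 2 Channels, gain functions and probability of error

Let $\mathcal A$ be a set of $n\ge3$ secrets. A *channel* $C$ assigns to each $a\in\mathcal A$ a distribution $C_a$ on a finite set of observables. We write $C(o)$ for the column $(C_a(o))_a$, and we multiply vectors componentwise. The channel $C\|E$ has columns $C(o)E(o')$, and $C^k=C\|\cdots\|C$ describes $k$ runs.

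For a vector $y\ge0$ put
$$V(y,C)=\sum_o\max_a y_aC_a(o).$$
The Bayes risk under a prior $x$ is $P_e(x,C)=1-V(x,C)$.

**Definition 2.1** *We write $C\preceq D$ if $P_e(x,C)\ge P_e(x,D)$ for every prior $x$. Equivalently, $V(y,C)\le V(y,D)$ for every $y\ge0$.*

Since $P_e(\cdot,C)$ is concave, it suffices to check this at the corner points of $P_e(\cdot,D)$ [5, Proposition 3.4].

A *gain function* is a map $g:\mathcal Z\times\mathcal A\to[0,\infty)$, where $\mathcal Z$ is a finite set of actions. The optimal expected gains with and without the channel are
$$V_g(x,C)=\sum_o\max_z\sum_a x_aC_a(o)g(z,a),\qquad V_g(x)=\max_z\sum_a x_ag(z,a).$$
Randomized rules do no better, and $V_g(x)\le V_g(x,C)\le V_g(x,C^2)\le\cdots$. Guessing the secret corresponds to $g(z,a)=\mathbf 1[z=a]$.

**Definition 2.2** *A* battery *$\mathcal G$ is a finite set of gain functions on $\mathcal A$. Its* size *is their total number of actions. We write $C\preceq_{\mathcal G}D$ if $V_g(x,C)\le V_g(x,D)$ for all $g\in\mathcal G$ and all priors $x$. The* gap *$\Gamma_k(\mathcal G)$ is the least $K$ such that $C\preceq_{\mathcal G}D$ implies*
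$$V_g(x,C)\le K\,V_g(x,D^k)\quad\text{for every gain function $g$ and every prior $x$.}$$
*We write $\Gamma_k(n)$ when $\mathcal G$ consists only of guessing the secret.*

Taking $C=D$ with a single observable shows that every gap is at least $1$. A standard separation argument interprets the gap in terms of simulation.

**Proposition 2.3** *For $K\ge1$, we have $V_g(x,C)\le K\,V_g(x,E)$ for all $g$ and $x$ if and only if there is a stochastic matrix $R$ with $ER\ge C/K$ entrywise.*

**Proof** Given $R$, apply it to the output of $E$ and then use the best rule for $C$. As $g\ge0$, this earns at least $V_g(x,C)/K$.

Conversely, the matrices lying entrywise below some $ER$ form a closed, convex, downward closed set. If $C/K$ is outside it, there are coefficients $g(o,a)\ge0$ with
$$\frac1K\sum_{a,o}g(o,a)C_a(o)>\max_R\sum_{a,o}g(o,a)(ER)_a(o).$$
Hence $V_g(x,C)>K\,V_g(x,E)$ for uniform $x$. □

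## 3 Consequences of a comparison of Bayes risks

Averaging the inequality of Definition 2.1 over suitable vectors $y$ gives comparisons of other quantities. For an integer $t\ge1$, let $V^{(t)}(y,C)$ be the sum over $o$ of the $t$ largest entries of $yC(o)$, or of all entries if $t>n$. This is the success weight of the best list of at most $t$ guesses.

**Proposition 3.1** *If $C\preceq D$, then for all $k,t\ge1$ and $y\ge0$:*

*(a) $C^k\preceq D^k$;*

*(b) $\sum_o\|yC(o)\|_2\le\sum_{o}\|yD(o)\|_2$;*

*(c) $V^{(t)}(y,C)\le e\,V^{(t)}(y,D)$.*

**Proof** (a) We have $V(y,C\|E)=\sum_{o}V(yE(o),C)$, so $C\|E\preceq D\|E$ for every $E$. Replace the runs one at a time.

(b) Let $W_a$ be independent, with $\Pr[W_a\le s]=\exp(-s^{-2})$ for $s>0$. Then $\mathbb EW_a=\sqrt\pi$, and for $v\ge0$ the variable $\max_av_aW_a$ has the law of $\|v\|_2$ times one $W_a$. Hence $\mathbb E\,V(yW,C)=\sqrt\pi\sum_o\|yC(o)\|_2$, and the same holds for $D$.

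(c) Put the secrets independently and uniformly into buckets $B_1,\dots,B_t$. For $v\ge0$, the sum of the bucket maxima is at most the sum of the $t$ largest entries. For $i\le t$, the $i$-th largest entry comes first in its bucket with probability $(1-1/t)^{i-1}\ge1/e$. Therefore
$$\tfrac1eV^{(t)}(y,C)\le\mathbb E\sum_iV(y\mathbf 1_{B_i},C)\le\mathbb E\sum_iV(y\mathbf 1_{B_i},D)\le V^{(t)}(y,D).\qquad\square$$

Runs of $D$ also allow the adversary to estimate the relevant row of $C$. Put
$$\Delta(a,b)=\sum_o\Big(\sqrt{C_a(o)}-\sqrt{C_b(o)}\Big)^2 .$$
Since $u\le2v+2(\sqrt u-\sqrt v)^2$ for $u,v\ge0$, every function $f$ with values in $[0,s]$ satisfies
$$\mathbb E_{C_a}f\le2\,\mathbb E_{C_b}f+2s\,\Delta(a,b).\tag{1}$$

**Proposition 3.2** *Suppose that $P_e(x,C)\ge P_e(x,D)$ for all priors supported on two secrets. Let $\hat a$ be a maximum likelihood estimate from $k$ runs of $D$. Then, under every secret $a$,*
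$$\mathbb E\,\Delta(a,\hat a)\le\frac{2\ln n}{k}.$$

**Proof** The hypothesis gives $\sum_o\min(D_a(o),tD_b(o))\le\sum_o\min(C_a(o),tC_b(o))$ for all $t>0$. Using $\sqrt{uv}=\frac14\int_0^\infty\min(u,tv)\,t^{-3/2}dt$, we get
$$\sum_o\sqrt{D_a(o)D_b(o)}\le\sum_o\sqrt{C_a(o)C_b(o)}=1-\Delta(a,b)/2.$$
On the event $\hat a=b$ we have $D_a^k\le\sqrt{D_a^kD_b^k}$, so this event has probability at most $e^{-k\Delta(a,b)/2}$. Thus $\mathbb E\,e^{k\Delta(a,\hat a)/2}\le n$, and Jensen's inequality concludes the proof. □

This already determines, up to a logarithm, what priors on two secrets can certify.

**Proposition 3.3** *Under the hypothesis of Proposition 3.2, for all $g$ and $x$,*
$$V_g(x,C)\le\Big(2+\frac{4n\ln n}k\Big)V_g(x,D^k).$$
*Under that hypothesis alone, no factor smaller than $n/(2ek)$ is valid.*

**Proof** The adversary computes $\hat a$, samples $o$ from $C_{\hat a}$, and plays the action $z(o)$ that is optimal for $C$. The function $f(o)=x_ag(z(o),a)$ is bounded by $V_g(x)\le V_g(x,D^k)$. Apply (1) with $b=\hat a$, take expectations, and sum over $a$.

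For the second claim, let $C$ reveal the secret with probability $1/(2k)$. Let $D$, with probability $1/k$, output a uniformly random subset containing the secret. Otherwise both output $\bot$. On two secrets both risks equal $(1-\frac1{2k})\min(x_a,x_b)$. The column maxima of $D$ sum to at most $1+1/k$. So for uniform $x$ we have $V(x,D^k)\le e/n$, while $V(x,C)\ge1/(2k)$. □

## 4 The exponent of the gap

For $\kappa\ge0$ define
$$\gamma(\kappa)=\sup_{J=2,3,\dots}\frac{J-1-J\kappa}{J^2-J+1}.$$
The lines with indices $J$ and $J+1$ meet at $\kappa=\frac{J^2-J-1}{J^2+J-1}$, at height $\frac1{J^2+J-1}$. Their slopes increase with $J$, which gives the vertices listed in the introduction. We have $\gamma(0)=1/3$, and $\gamma(\kappa)=0$ exactly when $\kappa\ge1$.

**Theorem 4.1** *Let $n\to\infty$. Suppose either that $k=1$, and put $\gamma^*=1/2$, or that $k=k(n)\ge2$ and $\ln k/\ln n\to\kappa<\infty$, and put $\gamma^*=\gamma(\kappa)$. Then:*

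1. *$\Gamma_k(n)=n^{\gamma^*+o(1)}$.*
2. *For every fixed $d>0$ and all batteries $\mathcal G_n$ on $n$ secrets of size at most $\exp(n^d)$, we have $\Gamma_k(\mathcal G_n)\ge n^{\gamma^*-o(1)}$.*

This section proves the upper bound in part 1. The lower bound is a special case of part 2, which is proved in Section 5.

### 4.1 One and two runs

**Theorem 4.2** *If $C\preceq D$, then for every gain function $g$ and prior $x$,*
$$V_g(x,C)^2\le n\,V_g(x)\,V_g(x,D),\tag{2}$$
$$V_g(x,C)^3\le n\,V_g(x)\,V_g(x,D)\,V_g(x,D^2).\tag{3}$$
*In particular $\Gamma_1(n)\le n^{1/2}$, and $\Gamma_k(n)\le n^{1/3}$ for $k\ge2$.*

**Proof** Let $z(o)$ be an optimal rule for $C$, and put
$$G_o(a)=x_ag(z(o),a),\qquad \varphi_a=\sum_oG_o(a)C_a(o),\qquad w_a=\max_zx_ag(z,a).$$
Then $G_o(a)\le w_a$, $\varphi_a\le w_a$ and $\sum_aG_o(a)\le V_g(x)$. Define also
$$N(y)=\max_z\sum_ax_ag(z,a)y_a,$$
so that $N(y)\ge\max_aw_ay_a$ for $y\ge0$. Secrets with $\varphi_a=0$ contribute nothing to the gain of $z(\cdot)$, and we omit them from the sums
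$$v_o=\sum_aG_o(a)C_a(o),\qquad r_o=\sum_a\frac{G_o(a)C_a(o)}{\varphi_a}.$$
We have $\sum_ov_o=V_g(x,C)$ and $\sum_or_o\le n$.

By Cauchy–Schwarz, $v_o^2\le V_g(x)\,r_o\max_a\varphi_aC_a(o)$. A second application, over $o$, gives
$$V_g(x,C)^2\le n\,V_g(x)\,V(\varphi,C).$$
Since $V(\varphi,C)\le V(w,D)\le V_g(x,D)$, we obtain (2).

For (3), put $B(y)=(\sum_a\varphi_aw_ay_a^2)^{1/2}$. The number $G_o(a)C_a(o)$ is the geometric mean of
$$G_o(a),\qquad \frac{G_o(a)C_a(o)}{\varphi_a},\qquad G_o(a)\varphi_aC_a(o)^2 .$$
Hölder's inequality therefore gives $v_o^3\le V_g(x)\,r_o\,B(C(o))^2$. Applying it again over $o$, and then Proposition 3.1(b), we get
$$V_g(x,C)^3\le nV_g(x)\Big(\sum_oB(C(o))\Big)^2\le nV_g(x)\Big(\sum_{o'}B(D(o'))\Big)^2.\tag{4}$$
We now use the hypothesis a second time. For every $y\ge0$,
$$B(y)^2=\sum_o\sum_a\big(G_o(a)y_a\big)\big(w_ay_aC_a(o)\big)\le N(y)V(wy,C)\le N(y)V(wy,D)\le N(y)\sum_{o''}N(yD(o'')).$$
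Take $y=D(o')$ and apply Cauchy–Schwarz over $o'$. This gives $(\sum_{o'}B(D(o')))^2\le V_g(x,D)V_g(x,D^2)$, and (3) follows from (4). □

Our examples use the inequality
$$q\big(1-(1-1/q)^r\big)\ge\frac{1+r}2\qquad(q\ge4,\ 1\le r\le q).\tag{5}$$
It holds at $r=1$ and $r=q$, and its left side is concave in $r$.

**Example 4.3** Let the secrets form a $q\times q$ grid, with $q\ge4$. Let $C$ reveal the row of the secret with probability $1/2$, and nothing otherwise. Let $D$ output the set consisting of the secret and one independent uniform cell from each other row.

For $y\ge0$, let $r(t)$ count the rows containing a cell with $y_a>t$. Integrating over $0<t<\max_ay_a$, we have
$$V(y,C)=\int\frac{1+r(t)}2\,dt,\qquad V(y,D)\ge\int q\big(1-(1-1/q)^{r(t)}\big)\,dt.$$
So $C\preceq D$ by (5). Under the uniform prior, the row can be guessed with probability at least $1/2$ from $C$, but only $1/q$ from $D$. Hence $\sqrt n/2\le\Gamma_1(n)\le\sqrt n$ for $n=q^2$.

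### 4.2 Many runs

We first reduce to attacks whose aim is to name a set containing the secret. A *set attack of strength* $\varepsilon>0$ on $C$ consists of a nonempty set $\mathcal A'\subseteq\mathcal A$, a family $\mathcal T$ of subsets of $\mathcal A$, and a rule $o\mapsto T(o)\in\mathcal T$ such that
$$C_a\{o:a\in T(o)\}\ge\varepsilon\quad\text{for all }a\in\mathcal A'.$$
Its *value* on a channel $E$ is the best probability of naming, from the output of $E$, a member of $\mathcal T$ containing a secret $A$ drawn uniformly from $\mathcal A'$. The value is always at least $1/n$.

**Proposition 4.4** *Suppose that $V_g(x,C)=K\,V_g(x,E)>0$ with $K>3$. Then there is a set attack on $C$ whose strength $\varepsilon$ and whose value $\theta$ on $E$ satisfy*
$$\frac\varepsilon\theta\ge\frac{K-3}{4\lceil\log_2n\rceil^2}.$$

**Proof** Put $v=V_g(x,E)$ and $\ell=\lceil\log_2n\rceil$, and let $z(o)$ be optimal for $C$. All the numbers $x_ag(z,a)/v$ lie in $[0,1]$. Every $s\in[0,1]$ satisfies
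$$s\le\frac1n+2\sum_{i=1}^\ell2^{-i}\,\mathbf 1[s\ge2^{-i}].$$
Let $T_i(z)=\{a:x_ag(z,a)\ge2^{-i}v\}$. Let $\mathcal A_{ij}$ be the set of $a$ with $C_a\{o:a\in T_i(z(o))\}\ge2^{-j}$. Applying the displayed inequality first to the normalized gains and then to these probabilities gives
$$K\le3+4\sum_{i,j=1}^{\ell}2^{-i-j}|\mathcal A_{ij}|.$$
Choose $i,j$ with $2^{-i-j}|\mathcal A_{ij}|\ge(K-3)/(4\ell^2)$. Take $\mathcal A'=\mathcal A_{ij}$, $\mathcal T=\{T_i(z):z\in\mathcal Z\}$, $T(o)=T_i(z(o))$ and $\varepsilon=2^{-j}$.

A rule of value $\theta$ on $E$ earns expected gain at least $2^{-i}v|\mathcal A'|\theta$, and this cannot exceed $v$. The claim follows. □

The next proposition is the main step. The adversary keeps a list of suspects. If the attack has small value on $D$, most of the list can be assumed to meet every member of $\mathcal T$ in few points. Runs of $C$ would then shorten the list, and so runs of $D$ must shorten it too. This cannot go on for long, because a very short list is itself a good attack.

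**Proposition 4.5** *Let $C\preceq D$ and $J,k\ge1$. Consider a set attack on $C$ of strength $\varepsilon$ whose value on $D^{(J+1)k}$ is at most $\theta$. Put $\eta=\min(1,k\varepsilon)$. Then*
$$\varepsilon\le2\theta+\frac{4\ln n}k\tag{6}$$
*and, for a constant $c_J$ depending only on $J$,*
$$\prod_{j=1}^J\frac{\min(\eta/k,\ \eta^j)}{\theta}\le c_J\,n\theta\,(\ln n)^J.\tag{7}$$

**Proof** Divide the runs of $D$ into blocks $0,\dots,J$ of length $k$. Define
$$\beta_j=\tfrac12(\eta/17)^j,\qquad u_0=n,\qquad u_{j+1}=200(\ln n)\,\theta u_j\max(k,1/\beta_j).$$
We construct lists $U_j\subseteq U_0\subseteq\mathcal A'$, with $U_j$ determined by blocks $0,\dots,j$, such that
$$|U_j|\le u_j,\qquad\Pr[A\in U_j]\ge\beta_j .$$

**The first list.** Compute $\hat a$ from block $0$, and put $q_b=C_{\hat a}\{o:b\in T(o)\}$. The adversary may sample $o$ from $C_{\hat a}$ and name $T(o)$, so $\mathbb Eq_A\le\theta$. Inequality (1) gives $\varepsilon\le2q_A+2\Delta(A,\hat a)$. Taking expectations and using Proposition 3.2 proves (6). Let
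$$U_0=\{b\in\mathcal A':\ q_b\le4\theta,\ \ \Delta(b,\hat a)\le8(\ln n)/k\}.$$
By Markov's inequality, $\Pr[A\in U_0]\ge1/2$.

**Pruning.** Given $U_j$, with $j\le J$, put $\sigma=2\theta u_j/\beta_j$. As long as some $T\in\mathcal T$ contains more than $\sigma$ members of the list, remove those members. Call the remaining list $U$.

There are at most $u_j/\sigma$ removals. For each $i$, naming the set used in the $i$-th removal is a rule available to the adversary, so that removal affects $A$ with probability at most $\theta$. Therefore
$$\Pr[A\in U]\ge\beta_j-\theta u_j/\sigma=\beta_j/2 .$$
In particular $U$ is sometimes nonempty. Every member of $\mathcal A'$ lies in some $T\in\mathcal T$, so $\sigma\ge1$. In other words,
$$\beta_j/u_j\le2\theta.\tag{8}$$

**Shortening the list with $C$.** Let $j<J$. Fix the outputs of blocks $0,\dots,j$, and put $f(o)=|T(o)\cap U|$. Then $f\le\sigma$, and $\mathbb E_{C_{\hat a}}f=\sum_{b\in U}q_b\le4\theta u_j$. By (1), every $a\in U$ satisfies
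$$k\,\mathbb E_{C_a}f\le\bar u,\qquad\text{where }\bar u=8k\theta u_j+16\sigma\ln n.$$
Given $k$ outputs $o_1,\dots,o_k$ of $C$, return the list $U\cap\bigcup_iT(o_i)$ if $\sum_if(o_i)\le\sigma+4\bar u$, and the empty list otherwise. Its length is at most $\sigma+4\bar u\le u_{j+1}$.

Suppose the secret is $a\in U$. Call $i$ a *hit* if $a\in T(o_i)$, and let $\rho\ge\varepsilon$ be the probability of a hit at a given position. Some hit occurs with probability at least $(1-1/e)\min(1,k\rho)$.

We bound in two ways the probability that a hit occurs and the list is discarded. By Markov's inequality it is at most $1/4$. Also, if $i$ is a hit and the list is discarded, then $\sum_{i'\ne i}f(o_{i'})>4\bar u$. Independence and a union bound over $i$ give the bound $k\rho/4$. Hence the list contains $a$ with probability at least
$$\big(1-\tfrac1e-\tfrac14\big)\min(1,k\rho)\ge\eta/3.$$

**Shortening the list with $D$.** Let $y$ be the posterior of $A$ given blocks $0,\dots,j$, with the entries outside $U$ set to zero. For $t=\lfloor u_{j+1}\rfloor\ge1$ we have shown that $V^{(t)}(y,C^k)\ge\frac\eta3\sum_ay_a$. By Proposition 3.1(a) and (c),
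$$V^{(t)}(y,D^k)\ge\frac\eta{3e}\sum_ay_a .$$
Apply an optimal list rule for $y$ to block $j+1$, obtaining $U_{j+1}\subseteq U$. Averaging over the earlier blocks gives $\Pr[A\in U_{j+1}]\ge\eta\beta_j/(6e)\ge\beta_{j+1}$. This completes the construction.

Finally, (8) for $j=J$ reads
$$\frac1{2n}\prod_{j=1}^J\frac{\eta\min(1/k,\beta_{j-1})}{3400\,\theta\ln n}\le2\theta .$$
Substituting the value of $\beta_{j-1}$ gives (7). □

**Proof of the upper bound in Theorem 4.1** Theorem 4.2 covers the cases $k=1$ and $\kappa=0$. Let $\kappa>0$, and suppose that $\Gamma_k(n)>n^{\lambda_0}$ for infinitely many $n$, where $\lambda_0>0$. We show that $\lambda_0\le\gamma(\kappa)$.

Proposition 4.4, with $E=D^k$, provides pairs $C\preceq D$ and set attacks with $\varepsilon/\theta\ge n^{\lambda_0-o(1)}$ and $1/n\le\theta\le\varepsilon\le1$. Passing to a subsequence, we may write
$$\theta=n^{-\tau+o(1)},\qquad\varepsilon/\theta=n^{\lambda+o(1)},\qquad\lambda_0\le\lambda\le\tau\le1 .$$
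Fix an integer $J_0>1/\lambda$. We apply Proposition 4.5 for each $J\le J_0$, with blocks of length $\lfloor k/(J_0+1)\rfloor=n^{\kappa+o(1)}$.

By (6), $k\varepsilon=O(\ln n)$. Hence $\eta=n^{-\nu+o(1)}$, where $\nu=\tau-\lambda-\kappa\ge0$. Taking exponents in (7), we obtain
$$\tau+\sum_{j=1}^J\min(\lambda,\ \tau-j\nu)\le1\qquad(1\le J\le J_0).\tag{9}$$
Since $J_0\lambda>1$, some $J\le J_0$ satisfies $\tau-J\nu<\lambda$. Take the least such $J$. As $\tau-\nu=\lambda+\kappa$, we have $J\ge2$.

Put $b=1-(J-1)\lambda$. Inequality (9) at $J-1$ gives $\tau\le b$, and at $J$ it gives $2\tau-J\nu\le b$. Therefore
$$\lambda+\kappa=\tau-\nu=\Big(1-\frac2J\Big)\tau+\frac{2\tau-J\nu}J\le\Big(1-\frac1J\Big)b .$$
Rearranging, $(J^2-J+1)\lambda\le J-1-J\kappa$. So $\lambda_0\le\lambda\le\gamma(\kappa)$. □

Inequality (6) also shows where large gaps can occur. A set attack that does much better on $C$ than on $D^k$ must have strength $O((\ln n)/k)$.

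## 5 Lower bounds and relation with other leakage measures

Fix $0<p<1$ and $L\ge1$. Let $\mu$ be the law of a random set $S\subseteq\mathcal A$ containing each secret independently with probability $p$. Put $\omega_S(a)=L$ for $a\in S$, and $\omega_S(a)=1$ otherwise. The *flag channel* $F$ is given by
$$F_a(S)=\mu(S)\,\omega_S(a)/\zeta,\qquad\zeta=1+(L-1)p.$$
It flags the true secret with probability $Lp/\zeta$ and each other secret with probability $p$, all independently. We first bound its usefulness for naming one of a few prescribed sets.

**Proposition 5.1** *Let $S_1,\dots,S_m$ be sets of at most $s$ secrets, let the prior be uniform, and let $J\ge2$. From $k$ runs of $F$, every rule names a set $S_i$ containing the secret with probability at most*
$$\binom kJ(Lp)^J+\frac{2s+B\ln m}n,\qquad\text{where }B=L^{J-1}/\zeta^k.$$

**Proof** Let $X_a$ be the number of runs that flag $a$. Under the secret $a$, the event $X_a\ge J$ has probability at most $\binom kJ(Lp)^J$.

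The density of $F_a^k$ with respect to $\mu^k$ is $L^{X_a}/\zeta^k$. Put $Y_a=\mathbf 1[X_a<J]\,L^{X_a}/\zeta^k$. The probability that the rule succeeds and the secret has fewer than $J$ flags is at most
$$\frac1n\,\mathbb E_{\mu^k}\max_i\sum_{a\in S_i}Y_a .$$
Under $\mu^k$ the $Y_a$ are independent, lie in $[0,B]$, and have mean at most $1$. Since $e^t\le1+2t$ on $[0,1]$, we have $\mathbb E\,e^{Y_a/B}\le e^{2/B}$. By Jensen's inequality,
$$\mathbb E\max_i\sum_{a\in S_i}Y_a\le B\ln\big(me^{2s/B}\big)=B\ln m+2s.\qquad\square$$

Next we keep only polynomially many columns of $F$, chosen so that a given battery cannot detect the change.

**Proposition 5.2** *Fix $d,\alpha>0$, and let $n$ be large enough in terms of them. Suppose that $1\le L\le n$, that $pn\ge n^\alpha$, and that $\mathcal G$ has size at most $\exp(n^d)$. Let $D$ reveal the secret with probability $3/n^2$ and run $F$ otherwise.*

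*Then there are a channel $C\preceq_{\mathcal G}D$ and sets $S_1,\dots,S_m$ of size at most $2pn$, with $m=\lceil n^{d+9}\rceil$, such that under every secret $a$ the channel $C$ outputs an index $i$ with $a\in S_i$ with probability at least $Lp/(4\zeta)$.*

**Proof** Put $\delta=n^{-2}$ and $M=\exp(n^d)$. For $g\in\mathcal G$ define the regret
$$\ell_g(z,a)=\max_{z'}g(z',a)-g(z,a),\qquad R_g(y)=\min_z\sum_a\ell_g(z,a)y_a,$$
and let $R_g(x,E)=\sum_oR_g(xE(o))$. The function $R_g$ is nonnegative, monotone and homogeneous. The sum $V_g(x,E)+R_g(x,E)$ does not depend on $E$, so our goal is $R_g(x,C)\ge R_g(x,D)$.

**A finite net.** For every $S$ we have $R_g(x)\le R_g(x\omega_S)\le LR_g(x)$. If $R_g(x)=0$, all these terms vanish. Otherwise scale $x$ so that $R_g(x)=1$.

Truncate the entries $\ell_g(z,a)x_a$ at $L$. This does not change $R_g(x\omega_S)$, because the minimum is at most $L$, and a row with a truncated entry still has value at least $L$. Then round the entries down to multiples of $\delta/(nL)$. This lowers the function $S\mapsto R_g(x\omega_S)$ by at most $\delta$.

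Column $a$ of the rounded matrix depends only on $x_a$ and is nondecreasing in it. It therefore takes at most $1+MnL^2/\delta\le2Mn^5$ values. Over all $g$ and $x$ we obtain at most $M(2Mn^5)^n=\exp(O(n^{d+2}))$ rounded functions, each with values in $[0,L]$.

**Sampling.** Draw $S_1,\dots,S_m$ independently from $\mu$. By Hoeffding's inequality, the empirical mean of a rounded function differs from its mean by more than $\delta$ with probability at most $2\exp(-2m\delta^2/L^2)\le2\exp(-2n^{d+3})$. The same bound applies to the event that the fraction of sets containing a given secret differs from $p$ by more than $\delta/L$. By Chernoff's bound, $\Pr[|S_i|>2pn]\le e^{-pn/3}$.

For large $n$ we can choose the sets so that none of these events occurs. Under our scaling $\mathbb E_\mu R_g(x\omega_S)\ge1$, so for all $g\in\mathcal G$ and all $x$,
$$\frac1m\sum_iR_g(x\omega_{S_i})\ge(1-2\delta)\,\mathbb E_\mu R_g(x\omega_S).\tag{10}$$
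Moreover $\zeta_a:=\frac1m\sum_i\omega_{S_i}(a)\le(1+\delta)\zeta$, and every secret lies in at least $pm/2$ of the sets.

**The channel.** Define $C_a(i)=\omega_{S_i}(a)/(m\zeta_a)$. By monotonicity and (10),
$$R_g(x,C)\ge\frac{1-2\delta}{1+\delta}\,R_g(x,F)\ge(1-3\delta)R_g(x,F)=R_g(x,D).$$
The last equality holds because an output that reveals the secret has zero regret. Finally, under the secret $a$, the probability that $a\in S_i$ is at least $Lp/(2\zeta_a)\ge Lp/(4\zeta)$. □

**Proof of Theorem 4.1, part 2** We use the channels of Proposition 5.2, the uniform prior $x$, and the gain function $g^*(i,a)=\mathbf 1[a\in S_i]$. By Propositions 5.1 and 5.2,
$$V_{g^*}(x,C)\ge\frac{Lp}{4\zeta},\qquad V_{g^*}(x,D^k)\le\frac{3k}{n^2}+\binom kJ(Lp)^J+4p+\frac{L^{J-1}\ln m}{\zeta^kn}.\tag{11}$$

For $k=1$, take $L=n$, $p=n^{-1/2}$ and $J=2$. Then $Lp\le\zeta\le2Lp$, and the binomial coefficient vanishes. The first gain in (11) is at least $1/8$ and the second is $O(n^{-1/2}\ln n)$.

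For $k\ge2$ and $\kappa<1$, choose $J$ attaining $\gamma(\kappa)>0$, and put
$$L=\Big(\frac{n^{J-1}}{k^J}\Big)^{1/(J^2-J+1)}=n^{\gamma(\kappa)+o(1)},\qquad p=\frac{L^{J-1}}n .$$
For large $n$ we have $1\le L\le n$, $p<1$ and $pn\ge n^{\gamma(\kappa)/2}$, so Proposition 5.2 applies. These choices give $(kLp)^J=p$. Hence $kLp\le1$, $\zeta\le2$ and $k\le n$. The first gain in (11) is at least $Lp/8$ and the second is $O(p\ln n)$. Their ratio is $\Omega(L/\ln n)$, as required.

For $\kappa\ge1$ the claim follows from $\Gamma_k(\mathcal G_n)\ge1$. This completes the proof of Theorem 4.1. □

The battery must be fixed before the channels. For a given pair of channels, Proposition 2.3 expresses the exact factor through a linear program, whose dual solution is a gain function tailored to that pair.

## 6 Application: Crowds

For the Bayes risk alone, the random channel of Section 5 can be replaced by Crowds [14], the protocol analysed in [5].

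Take a crowd with $q\ge4$ honest members and $c$ corrupted ones, where $1\le c<q$, and put $N=q+c$. Each honest member is a gateway for $s$ users. The secret is the user who sends a message, so $n=qs$.

The sender's gateway passes the message to a uniformly random member. Each honest recipient does the same with probability $p_f$, and otherwise delivers it. The adversary observes the member who first hands the message to a corrupted one, or $\bot$ if this never happens. We choose $p_f=1-c/q$.

The sender's gateway is detected at the first step with probability $c/N$. Any given honest member is detected at a later step with probability
$$\sum_{t\ge1}\Big(\frac{qp_f}N\Big)^{t-1}\frac1N\cdot\frac{p_fc}N=\frac{p_f}{2N}.$$
These probabilities add up to $1/2$. With $L=1+2c/p_f$, the channel $C$ is therefore:

| Observable | Probability |
|---|---|
| $\bot$ | $1/2$ |
| the sender's gateway | $L/(2(q+L-1))$ |
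| each other gateway | $1/(2(q+L-1))$ |

Let $F$ be the flag channel on the $n$ users, with the same $L$ and with $p=1/q$.

**Proposition 6.1** *We have $C\preceq F$. Suppose moreover that $J\ge2$, $s\ge L^{J-1}$ and $kL\le q^{1-1/J}$. Then, under the uniform prior, the sender's gateway can be guessed with probability at least $L/(4q)$ from one run of Crowds, but with probability at most $(3+\ln q)/q$ from $k$ runs of $F$.*

**Proof** Let $y\ge0$ have maximum $1$. For $1<t<L$, let $r(t)\ge1$ count the gateways having a user with $Ly_a>t$. For every set $S$ of users,
$$\max_ay_a\omega_S(a)=1+\int_1^L\mathbf 1[Ly_a>t\text{ for some }a\in S]\,dt.$$
Summing over the gateways gives
$$V(y,C)=1+\frac1{q+L-1}\int_1^L\frac{r(t)-1}2\,dt .$$
Averaging over $\mu$, and using $\zeta=(q+L-1)/q$, gives
$$V(y,F)\ge1+\frac1{q+L-1}\int_1^L\Big(q\big(1-(1-1/q)^{r(t)}\big)-1\Big)\,dt .$$
By (5), $C\preceq F$.

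Since $L\le q$, naming the detected gateway succeeds with probability at least $L/(4q)$. For $F^k$, apply Proposition 5.1 to the $q$ groups of users. We have $(kL/q)^J\le1/q$ and $B\le s$, which gives the stated bound. □

Fix $J$, assume $L\le q^{1-1/J}$, and take $s=\lceil L^{J-1}\rceil$ and $k=\lfloor q^{1-1/J}/L\rfloor$. Then $L^{J^2-J+1}=\Theta(n^{J-1}/k^J)$, and the ratio of the two success probabilities is $\Omega(L/\ln n)$. As $J$, $q$ and $c$ vary, these instances of Crowds attain every linear piece of $\gamma$ on $[0,1)$.
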